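# Sharp window size for optimal false discovery rate control under short-range Gaussian dependence

Claude

*Autonomous unpublished manuscript*

This paper studies how much of the data a test must use in order to match the joint oracle procedure of Xie, Cai, Maris and Li. The setting is the normal two-group model with known parameters, a fixed non-null proportion, a fixed signal size, and a correlation matrix of bandwidth $B$ whose eigenvalues are bounded away from zero. It is shown that rules using a window of radius $W$ attain the oracle power whenever $W/B^2\to\infty$. The order $B^2$ is sharp in the worst case. For suitable well-conditioned matrices the oracle has power close to one, while no rule with $W\le c\min(B^2,m)$ does appreciably better than the marginal rule, where $m$ is the number of hypotheses. For $B=m^\tau$ this gives a transition at $\tau=1/2$. Below it, the running-average oracle procedure is asymptotically optimal, and the FDR and marginal FDR of oracle threshold rules agree. Above it, both statements can fail.

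**Keywords and phrases:** Joint oracle rule, Large scale multiple testing, Local false discovery rate, Lower bound, Short-range dependence.

## 1. INTRODUCTION

Control of the false discovery rate (FDR) [2] is a standard goal in large scale testing. For independent statistics, Sun and Cai [14] showed that thresholding the local false discovery rate is optimal under a constraint on the marginal FDR (mFDR), the expected number of false rejections divided by the expected number of rejections. Xie, Cai, Maris and Li [16] extended this result to dependent statistics. Their joint oracle thresholds the posterior null probability given all $m$ statistics, and they implement it by a running-average procedure.

The dependence in [16] is called short-ranged if statistics more than $m^\tau$ apart are independent, for some $\tau<1$. Theorem 1 of [16] concerns rules that look no further than this range, and states that their FDR and mFDR are asymptotically equal. Theorems 6 and 7 of [16] concern the marginal rule when the non-null proportion tends to zero. For a fixed proportion, Heller and Rosset [6] found numerically that the joint oracle can be much more powerful than the marginal rule. Karmakar, Heller and Rosset [8] then proposed conditioning on a window of radius $W$ around each hypothesis. They proved that the resulting rule is optimal among rules using that window, and that its power increases with $W$. We know of no result that says how large $W$ must be.

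It is natural to guess that a large multiple of the dependence range $B$ is enough. The closest general result points in this direction. El Alaoui and Montanari [5] approximate posterior marginals locally on amenable graphs, using a bound of boundary-to-volume type. Their theorem requires an added erasure channel and holds for almost every erasure rate.

In this paper we show that the worst-case window size is of order $B^2$. We consider normal statistics with known parameters, a fixed non-null proportion and signal size, and a smallest eigenvalue bounded away from zero. The upper bound is explicit, needs no side information, and holds at every parameter value. The lower bound matches it without logarithmic factors. On the matrices that we construct, nearly the whole gap between the marginal power and power one is out of reach of smaller windows.

The same scale governs the oracle itself. The proof of Lemma 3 in [16] treats the oracle decisions as inheriting the short range of the data. For a fixed non-null proportion, we show that the resulting law of large numbers holds when $\tau<1/2$ and can fail when $\tau>1/2$. In our example the oracle classifies almost every hypothesis correctly on about half of the data sets, and nearly coincides with the marginal rule on the others. This is distinct from the difference between FDR-optimal and mFDR-optimal rules under independence found in [6, 12].

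Several ideas come from other areas. The comparison of a boundary effect of size $B$ with fluctuations of size $W^{1/2}$ is due to Imry and Ma [7] and Aizenman and Wehr [1]. Chatterjee [4] used Gaussian variance lower bounds for this purpose. The construction borrows from seeded, spatially coupled measurement matrices [9], all-or-nothing transitions in regression [13], and the information debt of streaming codes [11].

## 2. LOCAL APPROXIMATION TO THE JOINT ORACLE

### 2.1 Model and local rules

Fix $p\in(0,1)$, $\mu>0$ and a level $\alpha\in(0,1-p)$. The observations are

$$
X=\mu\theta+\xi,\qquad \theta_i\overset{i.i.d.}{\sim}\mathrm{Bernoulli}(p),\qquad \xi\sim \mathrm N(0,\Sigma), \tag{1}
$$

with $\xi$ independent of $\theta$. The $i$th null hypothesis is $\theta_i=0$. Let $\mathcal C(B,\kappa)$ be the class of $m\times m$ correlation matrices with $\lambda_{\min}(\Sigma)\ge\kappa$ and $\Sigma_{ij}=0$ for $|i-j|\ge B$. With $B=m^\tau$, these are Assumptions (C) and (D) of [16]. Define

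$$
T_{W,i}=\mathrm{pr}(\theta_i=0\mid X_j,\ |j-i|\le W).
$$

The cases $W=0$ and $W=m$ give the marginal statistic $T_{\mathrm{MG},i}$ and the joint oracle statistic $T_{\mathrm{OR},i}$.

The power of a rule $\delta$ is $\Pi(\delta)=E(\sum_i\theta_i\delta_i)/(mp)$. Let $\Pi_W$ be the largest power among rules with $\mathrm{mFDR}\le\alpha$ for which $\delta_i$ uses only the $X_j$ with $|j-i|\le W$. These rules may be randomized and may depend on $(p,\mu,\Sigma)$ in any way. Write $\Pi_{\mathrm{MG}}=\Pi_0$ and $\Pi_{\mathrm{OR}}=\Pi_m$. The number $\Pi_{\mathrm{MG}}$ lies in $(0,1)$ and does not depend on $m$ or $\Sigma$.

At mFDR exactly $\alpha$, the marginal false non-discovery rate used in [16] equals $p(1-\Pi)/\{1-p\Pi/(1-\alpha)\}$. This is strictly decreasing in $\Pi$.

### 2.2 A sufficient window

**Theorem 1.** *Under model (1), for every $\Sigma\in\mathcal C(B,\kappa)$ and every integer $W\ge1$,*

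$$
\frac1m\sum_{i=1}^mE(T_{\mathrm{OR},i}-T_{W,i})^2\le\frac{5+\log(1/\kappa)}{\mu}\,\frac{B}{\sqrt W}. \tag{2}
$$

*Consequently, if $\kappa$ is fixed and $W/B^2\to\infty$, then $\Pi_{\mathrm{OR}}-\Pi_W\to0$ uniformly over $\mathcal C(B,\kappa)$.*

The bound involves neither $m$, $p$ nor the largest eigenvalue. A qualitative version holds for random signal sizes, as in Assumption (B) of [16].

**Proposition 1.** *Replace $\mu\theta_i$ in (1) by independent means that equal zero when $\theta_i=0$ and have law $F^1$ when $\theta_i=1$. Suppose that $F^1$ has finite variance and no atom at zero. For fixed $p$, $F^1$ and $\kappa$, the left side of (2) tends to zero uniformly over $\mathcal C(B,\kappa)$ as $W/B^2\to\infty$.*

### 2.3 A necessary window

The next theorem shows that $B^2$ cannot be replaced by anything of smaller order.

**Theorem 2.** *Consider model (1). For every $\varepsilon_0>0$ there are constants $\kappa,c>0$ with the following property. For all sufficiently large $B$ and $m$ there is a matrix $\Sigma\in\mathcal C(B,\kappa)$, with $\lambda_{\max}(\Sigma)\le1+\varepsilon_0$, such that*

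$$
\Pi_{\mathrm{OR}}\ge1-\varepsilon_0,
$$

*while for every $W\le c\min(B^2,m)$,*

$$
\frac1m\sum_{i=1}^mE(T_{W,i}-T_{\mathrm{MG},i})^2\le\varepsilon_0,\qquad \Pi_W\le\Pi_{\mathrm{MG}}+\varepsilon_0 .
$$

For $B=m^\tau$ and small $\kappa$, Theorems 1 and 2 identify the critical window as $m^{\min(2\tau,1)}$. In particular, for every $\tau\in(0,1)$, the short-ranged rules of [16, Theorem 1] may all be far from optimal. The correlations in the example are weak: the eigenvalue bound implies $\sum_{j\ne i}\Sigma_{ij}^2\le\varepsilon_0$ for every $i$.

## 3. THE ORACLE PROCEDURES UNDER A GROWING RANGE

We consider two procedures under model (1). The threshold rule $\delta^t$ rejects when $T_{\mathrm{OR},i}<t$. The running-average procedure $\delta^{\mathrm{RA}}$, which is procedure (9) of [16], rejects the largest initial segment of the ordered $T_{\mathrm{OR},i}$ whose average is at most $\alpha$.

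**Theorem 3.** *Let $\kappa$ and $t\in(0,1)$ be fixed, and suppose that $B^2/m\to0$. Then, uniformly over $\mathcal C(B,\kappa)$,*

$$
\mathrm{FDR}(\delta^t)-\mathrm{mFDR}(\delta^t)\to0,\qquad \Pi_{\mathrm{OR}}-\Pi(\delta^{\mathrm{RA}})\to0 .
$$

Beyond this range, the oracle statistics need not obey a law of large numbers.

**Theorem 4.** *For every $\varepsilon_0>0$ there are $\kappa,c>0$ such that the following holds for all sufficiently large $m$ and all $B$ with $m\le cB^2$. There are a matrix $\Sigma\in\mathcal C(B,\kappa)$, with $\lambda_{\max}(\Sigma)\le1+\varepsilon_0$, and an event $\mathcal E$ determined by $X$, such that*

$$
|\mathrm{pr}(\mathcal E)-\tfrac12|\le\varepsilon_0,\qquad \frac1m\sum_{i=1}^mE|T_{\mathrm{OR},i}-T_i^*|\le\varepsilon_0 .
$$

*Here $T_i^*=1-\theta_i$ on $\mathcal E$, and $T_i^*=T_{\mathrm{MG},i}$ on its complement.*

**Corollary 1.** *Fix $t\in(0,1)$ with $\mathrm{pr}(T_{\mathrm{MG},1}<t)\ne p$. There are $\kappa,d_0>0$ such that, whenever $m\to\infty$ and $B^2/m\to\infty$, some sequence $\Sigma\in\mathcal C(B,\kappa)$ satisfies*

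$$
\liminf|\mathrm{FDR}(\delta^t)-\mathrm{mFDR}(\delta^t)|\ge d_0,\qquad \liminf\{\Pi_{\mathrm{OR}}-\Pi(\delta^{\mathrm{RA}})\}\ge d_0 .
$$

Thus $\delta^{\mathrm{RA}}$, which always controls the mFDR, is guaranteed to be asymptotically optimal for $\tau<1/2$ but not for $\tau>1/2$.

## 4. CONSTRUCTION OF THE CORRELATION MATRICES

Let $h>0$ be the conditional entropy of $\theta_1$ given $X_1$, in nats. Given a small $\varepsilon>0$, we choose in turn a large integer $K$, a small $\rho$ with $K\rho\le\varepsilon$, and a small $\gamma\le1$. For a large integer $b$, put $k=\lfloor\rho b\rfloor$ and $n=\lfloor\gamma b\rfloor$. The coordinates form a *chain*, in the order

$$
\text{link }0,\ \text{block }1,\ \text{link }1,\ \dots,\ \text{block }n,\ \text{link }n .
$$

Block $j$ has $b$ coordinates $X^j=\mu\theta^j+\xi^j$. The noise variables in all blocks are independent standard normal.

The *input* $u$ of a link is the vector of indicators in the one or two adjacent blocks. Let $d\in\{b,2b\}$ be its length, and let $X^{\rm in}$ and $\xi^{\rm in}$ be the corresponding statistics and noise. Each link has a *rate* $r\in[h/3,2h]$, and we set $\sigma=e^{-r/\rho}$. It also has a $k\times d$ matrix $G$ of independent symmetric signs $\pm d^{-1/2}$.

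The link consists of $kK$ coordinates $X_{il}=\mu\eta_{il}+\xi_{il}$, for $i\le k$ and $l\le K$, where the $\eta_{il}$ are its own Bernoulli indicators and

$$
\xi_{il}=\frac{\mu\sigma\zeta_i-(G\xi^{\rm in})_i}{K}+a(g_{il}-\bar g_i),\qquad a^2\Big(1-\frac1K\Big)+\frac{1+\mu^2\sigma^2}{K^2}=1. \tag{3}
$$

The $\zeta_i$ and $g_{il}$ are independent standard normal, and a bar denotes the average over $l$. We call $(G,\eta,g,\zeta)$ the *variables of the link*. They are independent of those of all other links and blocks.

Given the matrices $G$, this is an instance of (1) with unit variances. Given also $X^{\rm in}$, observing the link is equivalent to observing

$$
\begin{aligned}
S_i&=\mu^{-1}\Big\{\sum_lX_{il}+(GX^{\rm in})_i\Big\}=(Gu)_i+Z_i,\qquad Z_i=\sum_l\eta_{il}+\sigma\zeta_i,\\
V_{il}&=X_{il}-\bar X_i=\mu(\eta_{il}-\bar\eta_i)+a(g_{il}-\bar g_i).
\end{aligned}
$$

The inner links $1,\dots,n-1$ have a common rate $R$, and the two end links have rate $y$. The matrices are treated as observed, and a realization is fixed at the end of the proof.

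The idea is as follows. Each block carries about $hb$ nats of uncertainty, and a link can remove about $rb$. When $R\approx h$, any stretch of blocks is short of information by one link, whatever its length. Random fluctuations along the chain have order $(nb)^{1/2}$, which cannot make up this deficit when $n/b$ is small. The two end links can make it up, but they are of order $b^2$ coordinates away from a typical hypothesis. The main difficulty is to prevent errors of size $\varepsilon b$ per link from accumulating over $n\asymp b$ links.

## 5. DISCUSSION

We have determined the worst-case window needed to attain the joint oracle power in model (1), and the range of $\tau$ for which the running-average procedure is guaranteed to be asymptotically optimal. The non-null proportion is fixed throughout. The results therefore do not contradict Theorems 6 and 7 of [16], where it tends to zero.

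The lower bounds are existence results. The matrices are tuned to $(p,\mu)$, and $\kappa$, although independent of $B$ and $m$, is very small. We do not claim that linkage disequilibrium matrices behave in this way. The results show that bandwidth and eigenvalue conditions alone cannot justify a smaller window. It remains open whether the rate $B/\sqrt W$ in (2) can be improved once $W$ is much larger than $B^2$.

## APPENDIX A. PROOFS

Write $\hat\theta_i=1-T_{\mathrm{OR},i}$ and $\bar\theta_i=1-T_{\mathrm{MG},i}$. For a set $I$ of indices, let $T_i^I=\mathrm{pr}(\theta_i=0\mid X_I)$. The proofs of the upper bounds require two lemmas.

**Lemma 1.** *For a random variable $T\in[0,1]$, let*

$$
\Psi(T)=\sup\{E[(1-T)\delta]:0\le\delta\le1,\ E[(T-\alpha)\delta]\le0\}.
$$

*If $c_T=E(\alpha-T)_+>0$, then*

$$
\Psi(T)=\min_{0\le\lambda\le1/c_T}E\{1-T-\lambda(T-\alpha)\}_+ ,
$$

*and $\Psi(T')\le\Psi(T)+(1+1/c_T)E|T'-T|$ for every $T'\in[0,1]$.*

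*Proof.* The rule $\delta=\mathrm I(T<\alpha)$ is strictly feasible, so Lagrange duality gives the formula with the minimum over all $\lambda\ge0$. The objective is at least $\lambda c_T$, and is at most one at $\lambda=0$. This restricts the range of $\lambda$. Using the minimizer for $T$ in the dual bound for $T'$ gives the inequality. □

If $J$ is a uniformly random index, then $p\Pi_W=\Psi(T_{W,J})$. By Jensen's inequality, $c_T\ge c_0:=E(\alpha-T_{\mathrm{MG},1})_+>0$ for each of these variables.

Let $\hat\Psi$ be the value of $\Psi$ at the empirical law of the $T_{\mathrm{OR},i}$. The optimal $\delta$ for that law rejects in increasing order, with at most one fractional rejection. Therefore

$$
|p\Pi(\delta^{\mathrm{RA}})-E\hat\Psi|\le1/m. \tag{4}
$$

**Lemma 2.** *Let $\Sigma\in\mathcal C(B,\kappa)$. For every interval $I$,*

$$
\sum_{i\in I}E(T_{\mathrm{OR},i}-T^I_i)^2\le\frac{B\{5+\log(1/\kappa)\}}{2\mu}|I|^{1/2}. \tag{5}
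$$

*Moreover, $\Gamma=\mathrm{cov}(\theta\mid X)$ satisfies $E\|\Gamma\|_F^2\le m^{3/2}/(4\mu)$.*

*Proof.* Let $\partial_i$ denote differentiation in $X$ along the $i$th column of $\Sigma$. The variable $\sum_{i\in I}(\theta_i-p)\xi_i$ has mean zero and variance $|I|p(1-p)$. Hence, for any $\psi(\theta,X)$ that is smooth and Lipschitz in $X$, Gaussian integration by parts gives

$$
\Big|\sum_{i\in I}E\{(\theta_i-p)\partial_i\psi\}\Big|=\Big|E\Big\{\psi\sum_{i\in I}(\theta_i-p)\xi_i\Big\}\Big|\le\tfrac12|I|^{1/2}\|\psi\|_2. \tag{6}
$$

Moving $X$ by $s$ times the $i$th column multiplies the posterior weight of a configuration $\theta'$ by $e^{\mu s\theta_i'}$. For $i\in I$ the same is true of the posterior given $X_I$.

Thus $\partial_i\hat\theta_j=\mu\Gamma_{ij}$. Taking $\psi=(\theta_j-\hat\theta_j)^2/2$ and $I=\{1,\dots,m\}$ in (6) gives $\mu\sum_iE\Gamma_{ij}^2\le m^{1/2}/4$. Summing over $j$ proves the second claim.

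For (5), take

$$
\psi=\log\{\mathrm{pr}(\theta_I\mid X)/\mathrm{pr}(\theta_I\mid X_I)\},
$$

evaluated at the true $\theta_I$. Then $\partial_i\psi=\mu(T_{\mathrm{OR},i}-T_i^I)$ for $i\in I$. By the tower property, the left side of (6) is $\mu$ times the left side of (5). It remains to bound $\|\psi\|_2$.

Let $\Lambda$ be the log ratio of the joint density of $(\xi_I,\xi_{I^c})$ to the product of its two marginals. Summing over $\theta_I$ shows that $Ee^{-\psi}=1$. We also have $Ee^{\psi-\Lambda}=1$. Indeed, the factor $e^{-\Lambda}$ makes $(\theta_I,X_I)$ independent of $X_{I^c}$, so that $\theta_I$ has conditional law $\mathrm{pr}(\cdot\mid X_I)$ given $X$. Both $(-\psi)_+$ and $(\psi-\Lambda)_+$ therefore have tails bounded by $e^{-x}$, and

$$
\|\psi\|_2\le\|\Lambda\|_2+2\sqrt2 .
$$

Only a set $I'\subset I$ of at most $2B$ coordinates is correlated with $\xi_{I^c}$. Hence

$$
0\le E\Lambda=\frac12\log\frac{\det\mathrm{cov}(\xi_{I'}\mid\xi_{I\setminus I'})}{\det\mathrm{cov}(\xi_{I'}\mid\xi_{I\setminus I'},\xi_{I^c})}\le B\log(1/\kappa),
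$$

since the numerator is at most one and the denominator is at least $\kappa^{|I'|}$.

There are at most $2B$ nonzero canonical correlations $\varrho_l$ between $\xi_I$ and $\xi_{I^c}$. In canonical coordinates, $\Lambda-E\Lambda=\sum_l\varrho_l(z_l^2-z_l'^2)/2$ with independent standard normal $z_l,z_l'$. So $\mathrm{var}(\Lambda)\le2B$, and $\|\psi\|_2\le B\{5+\log(1/\kappa)\}$. □

*Proof of Theorem 1.* If $m\le W+1$ there is nothing to prove. Otherwise, partition the indices into intervals with lengths between $W/2$ and $W+1$. The window of $i$ contains its interval $I$, so

$$
E(T_{\mathrm{OR},i}-T_{W,i})^2\le E(T_{\mathrm{OR},i}-T_i^I)^2 .
$$

Summing (5) gives (2). Lemma 1 gives the statement on power. □

*Proof of Proposition 1.* Let $U_i$ be the means and $F$ their law. Repeat the proof of (5), using posterior densities of $U_I$ with respect to $F^{\otimes I}$ and using $U_i-EU_i$ in place of $\theta_i-p$. This gives

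$$
\sum_{i\in I}E\{E(U_i\mid X)-E(U_i\mid X_I)\}^2\le B\{5+\log(1/\kappa)\}\{|I|\mathrm{var}(U_1)\}^{1/2}.
$$

By Markov's inequality over $i$ and the partition above, it suffices to prove the following. Along any sequence of instances in which these two posterior means differ by $o(1)$ in $L^2$, so do the two null probabilities.

Put $X'=X-X_i\Sigma_{\cdot i}$. Then $\xi_i$ is independent of $(U,X')$. Let $\nu$ and $\nu'$ be the conditional laws of $U_i$ given $X'$ and given $X'_I$. The two posteriors are $\nu$ and $\nu'$ reweighted by $\varphi(X_i-\cdot)$, where $\varphi$ is the standard normal density. Given $(\nu,\nu')$, the variable $X_i$ has density $\nu*\varphi$.

Since $E\nu=E\nu'=F$, the triple $(\nu,\nu',X_i)$ is tight. The reweighted means are continuous functions of this triple. In any subsequential limit they therefore agree at almost every value of $X_i$. Tweedie's formula gives $(\log\nu*\varphi)'=(\log\nu'*\varphi)'$, and hence $\nu=\nu'$.

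It follows that the two posterior expectations of any bounded continuous function differ by $o(1)$ in $L^2$. Such functions approximate $\mathrm I(u=0)$ in $L^2(F)$, which completes the proof. □

*Proof of Theorem 3.* Choose $L$ with $L/B^2\to\infty$ and $L/m\to0$. Partition the indices into intervals with lengths in $[L,2L]$. By (5), replacing each $T_{\mathrm{OR},i}$ by $T_i^I$ changes it by $o(1)$ in average $L^1$ norm. Non-adjacent intervals are independent. So, for every Lipschitz function $g$,

$$
m^{-1}\sum_i\{g(\theta_i,T_{\mathrm{OR},i})-Eg(\theta_i,T_{\mathrm{OR},i})\}\to0\quad\text{in probability}. \tag{7}
$$

Apply (7) to $(\alpha-T)_+$, and to the dual objective of Lemma 1 on a fine grid of $\lambda\in[0,2/c_0]$. This gives $\hat\Psi-p\Pi_{\mathrm{OR}}\to0$ in probability, and (4) proves the second claim.

With $X'$ as above, $\log\{(1-T_{\mathrm{OR},i})/T_{\mathrm{OR},i}\}$ is $\mu X_i$ plus a function of $X'$. Its density is therefore at most $1/(\mu\sqrt{2\pi})$, and (7) extends to $\mathrm I(T<t)$ and $(1-\theta)\mathrm I(T<t)$. The expected proportion rejected is at least $E(t-T_{\mathrm{MG},1})_+>0$. Hence the false discovery proportion minus the mFDR tends to zero in probability. □

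The proofs of Theorems 2 and 4 require five lemmas on the chain of Section 4. From now on, $C$ and the constants in $O(\cdot)$ depend only on $(p,\mu,\alpha)$, while $C_\varepsilon$ may also depend on $(\varepsilon,K,\rho)$. We take $\varepsilon\le h/4000$ sufficiently small, and $b$ sufficiently large.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-b/C_\varepsilon}$. Only polynomially many such events are used together. All bounds are uniform in the rates.

We first check the covariance. A standard bound for matrices of independent signs [15, Theorem 4.4.5] gives $\|G\|\le C$ w.o.p. For small $\rho$ we have $\mu\sigma\le1$, and so $1\le a^2\le K/(K-1)$.

By (3), listing the blocks first, the noise vector is $\begin{pmatrix}I&0\\D&I\end{pmatrix}$ times a normal vector whose covariance has eigenvalues $1$, $a^2$ and $\mu^2\sigma^2/K$. Each block feeds two links, so $\|D\|\le CK^{-1/2}$. This triangular matrix and its inverse have norm at most $1+\|D\|$. For large $K$, therefore,

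$$
\Sigma\in\mathcal C(2b,\kappa),\qquad \kappa=\frac{\mu^2e^{-4h/\rho}}{2K},\qquad\lambda_{\max}(\Sigma)\le1+\varepsilon. \tag{8}
$$

The links contain at most $2\varepsilon nb$ coordinates in total.

For a link with true input $u$, let $w(u')$ be the likelihood ratio of $u'$ to $u$ based on $(S,V,G)$, so that $w(u)=1$. Write $\pi(w)=\sum_{u'}\pi(u')w(u')$, and let $|u'-u|$ be the Hamming distance.

**Lemma 3.** *Let $\pi$ be the conditional law of a random $u\in\{0,1\}^d$, $d\le2b$, given a $\sigma$-field $\mathcal F$. Then w.o.p.*

*(a) $\pi\{u':|u'-u|\le2\rho b\}\le e^{\varepsilon b}\pi(u)$.*

*Suppose also that $u$ is the input of a link of rate $r$. Let $\nu$ be a random finite measure on $\{u':|u'-u|>\rho b\}$, and let $(u,\mathcal F,\nu)$ be independent of the variables of the link. Then w.o.p.*

*(b) $\nu(w)\le e^{-(r-\varepsilon)b}\nu(1)$;*

*(c) $\pi(w)\ge e^{-(r+\varepsilon)b}$;*

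*(d) $\big|-b^{-1}\log\pi(w)-\min\{-b^{-1}\log\pi(u),r\}\big|\le3\varepsilon$.*

*Proof.* The expectation of the left side of (a) divided by $\pi(u)$ is at most the size of the Hamming ball. This is at most $(e/\rho)^{2\rho b}\le e^{\varepsilon b/2}$, and Markov's inequality gives (a).

The density $f$ of $Z$ given $V$ is a mixture of $\mathrm N(z,\sigma^2I)$ densities over $z\in\{0,\dots,K\}^k$, and

$$
w(u')=f\{Z+G(u-u')\}/f(Z).
$$

Clearly $f\le f_0:=(2\pi\sigma^2)^{-k/2}$. W.o.p. the true component has weight at least $\{e(K+1)\}^{-k}$, and $\|\zeta\|^2\le2k$. Then

$$
f(Z)\ge f_0\{e^2(K+1)\}^{-k},\qquad \max w\le\{e^2(K+1)\}^k\le e^{\varepsilon b}. \tag{9}
$$

Suppose that $|u'-u|>\rho b$. The coordinates of $G(u-u')$ are independent. Each lies on a lattice of spacing $2d^{-1/2}$ and has atoms of size at most $(\rho b)^{-1/2}$. The sum of $e^{-x^2/(2\sigma^2)}$ over any shift of this lattice is at most $1+\sigma(\pi b)^{1/2}\le2\sigma b^{1/2}$. Averaging over $G$ alone,

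$$
E_Gf\{Z+G(u-u')\}\le f_0(2\sigma\rho^{-1/2})^k .
$$

Markov's inequality and (9) give, w.o.p., $\nu(w)\le\{2e^3(K+1)\sigma\rho^{-1/2}\}^k\nu(1)$. Since $\sigma=e^{-r/\rho}$, this proves (b) for small $\rho$.

Next, $\pi(w)=f_S(S)/f(Z)$, where $f_S$ is the density of $S$ given $(\mathcal F,G,V)$. W.o.p. $\|Gu\|^2\le4k$, and so $S$ lies in the ball of radius $(K+4)k^{1/2}$. That ball has volume at most $\{5(K+4)\}^k$. Hence $f_S(S)\ge\{5e(K+4)\}^{-k}$ w.o.p., and $f\le f_0$ gives (c).

Finally, (a), (b) and (9) give $\pi(w)\le e^{2\varepsilon b}\pi(u)+e^{-(r-\varepsilon)b}$. Together with (c) and $\pi(w)\ge\pi(u)$, this proves (d). □

For $1\le s\le t\le n$, let $\pi_{s,t}$ be the posterior of blocks $s,\dots,t$ given those blocks and the links between them. Expressions such as $\pi_{s,t}(\theta^s)$ denote the posterior probability of the true value. For $s\le j<t$,

$$
\pi_{s,t}\propto(\pi_{s,j}\otimes\pi_{j+1,t})\,w_j, \tag{10}
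$$

where $w_j$ is the likelihood ratio of link $j$. A candidate value of a block is *near* if it is within distance $\rho b$ of the truth, and *far* otherwise. Define

$$
\begin{aligned}
A(s,t)&=-b^{-1}\log\pi_{s,t}(\theta^s,\theta^t)-R,\\
M(s,t)&=\max_{s\le s'\le t'\le t}|A(s',t')|,\\
L(s,t)&=-b^{-1}\log\min\{\pi_{s,t}(\theta^t\mid\theta^s),\ \pi_{s,t}(\theta^s\mid\theta^t)\}.
\end{aligned}
$$

The next lemma shows that $A$ behaves like the increment of a random walk, with an error that does not grow with the length of the interval.

**Lemma 4.** *Let $|R-h|\le60\varepsilon$. W.o.p. the following hold for all $s\le t$.*

*(a) $|A(s,s)-(h-R)|\le\varepsilon$.*

*(b) $L(s,t)\le M(s,t)+3\varepsilon$.*

*(c) If $s\le j<t$ and $M(s,j),M(j+1,t)\le h/10$, then*

$$
|A(s,t)-A(s,j)-A(j+1,t)|\le6\varepsilon .
$$

*Proof.* The variables $-\log\mathrm{pr}(\theta_i\mid X_i)$ in a block are independent, with mean $h$ and a finite exponential moment. This gives (a).

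For (b), condition on $\theta^s$. Every configuration is either near at $t$, or near at $j$ and far at $j+1$ for some $s\le j<t$. By Lemma 3(a), the first event has probability at most $e^{\varepsilon b}\pi_{s,t}(\theta^t\mid\theta^s)$.

For the second event, use (10). By Lemma 3(a,b), its unnormalized mass is at most

$$
e^{-(R-2\varepsilon)b}\,\pi_{s,j}(\theta^j\mid\theta^s).
$$

The configurations that are correct at $j$, $j+1$ and $t$ have unnormalized mass

$$
e^{-b\{R+A(j+1,t)\}}\,\pi_{s,j}(\theta^j\mid\theta^s).
$$

Comparing these and summing over $j$,

$$
1\le\pi_{s,t}(\theta^t\mid\theta^s)\big[e^{\varepsilon b}+ne^{b\{M(s,t)+2\varepsilon\}}\big].
$$

The other direction is symmetric, and (b) follows.

For (c), let $\pi^-$ be the law of $u=(\theta^j,\theta^{j+1})$ under $\pi_{s,j}\otimes\pi_{j+1,t}$. Let $\pi^+$ be the same law conditioned on $(\theta^s,\theta^t)$. By (10),

$$
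\pi_{s,t}(\theta^s,\theta^t)=\pi_{s,j}(\theta^s)\,\pi_{j+1,t}(\theta^t)\,\pi^+(w_j)/\pi^-(w_j).
$$

Part (b) gives

$$
-b^{-1}\log\pi^+(u)\le h/5+6\varepsilon\le R,\qquad -b^{-1}\log\pi^-(u)\ge2(R-h/5-3\varepsilon)\ge R .
$$

By Lemma 3(d), up to factors $e^{\pm3\varepsilon b}$, we have $\pi^+(w_j)=\pi^+(u)$ and $\pi^-(w_j)=e^{-Rb}$. Since

$$
\pi_{s,j}(\theta^s)\,\pi_{j+1,t}(\theta^t)\,\pi^+(u)=e^{-b\{A(s,j)+A(j+1,t)+2R\}},
$$

part (c) follows. □

**Lemma 5.** *We have $\mathrm{var}\,A(s,t)\le C_\varepsilon n/b$. Hence $\gamma$ can be chosen so that $\mathrm{pr}\{|A(s,t)-EA(s,t)|>\varepsilon\}\le\varepsilon$ for all $s\le t$.*

*Proof.* Index the configurations of all indicators in this part of the chain, including those of the links, by the set $\omega$ of positions at which they differ from the truth. Let $\Delta$ be the configuration minus the truth. Its log posterior weight relative to the truth is

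$$
H(\omega)=\log\frac p{1-p}\sum_i\Delta_i+\langle z,\mathsf J\Delta\rangle-\tfrac12\|\mathsf J\Delta\|^2 .
$$

Here $z$ collects the standard normal variables $\xi^j,\zeta,g$. The vector $\mathsf J\Delta$ lists $\mu\Delta$ on the blocks and, on each link, the values

$$
\sigma^{-1}\Big\{(G\Delta^{\rm in})_i+\sum_l\Delta_{il}\Big\},\qquad(\mu/a)(\Delta_{il}-\bar\Delta_i).
$$

All dimensions are at most $Cnb$. Also $E\|\mathsf J\|^4\le C_\varepsilon$, since $\|G\|\le C$ w.o.p. and $\|G\|^2\le k$ always.

The quantity $b\{A(s,t)+R\}$ is a difference of two terms of the form $F=\log\sum_\omega e^{H(\omega)}$, each summed over a deterministic family of sets $\omega$. It suffices to show that $\mathrm{var}(F)\le C_\varepsilon nb$.

We have $\|\nabla_zF\|^2\le Cnb\|\mathsf J\|^2$. The Gaussian Poincaré inequality [3] therefore bounds the expected variance given the discrete variables.

Now fix $z$, and let $F_v$ and $H_v$ be the values after flipping one discrete variable $v$. By Jensen's inequality, $F-F_v$ is at most the average of $H-H_v$ under weights proportional to $e^H$. Hence

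$$
\sum_v(F-F_v)_+^2\le\max_\omega\sum_v\{H(\omega)-H_v(\omega)\}^2. \tag{11}
$$

Put $x=z-\mathsf J\Delta$. Flipping indicator $i$ changes $H$ by at most $C+2|(\mathsf J^{\mathrm T}x)_i|+2\|\mathsf J\|^2$. Flipping an entry of a matrix $G$ changes one coordinate of $\mathsf J\Delta$ by at most $2/(\sigma\sqrt b)$. It therefore changes $H$ by at most $C_\varepsilon(b^{-1/2}|x_i|+b^{-1})$, where $i$ is that coordinate. At most $2b$ entries affect each coordinate.

So (11) is at most $C_\varepsilon\{(1+\|\mathsf J\|^2)\|z\|^2+nb(1+\|\mathsf J\|^4)\}$. The Efron–Stein inequality [3, Theorem 3.1] bounds the variance given $z$ by the conditional expectation of the left side of (11). Adding the two contributions proves the lemma. □

**Lemma 6.** *There is a rate $R$ with $|R-h|\le60\varepsilon$ such that $\mathrm{pr}\{M(1,n)>246\varepsilon\}\le4\varepsilon$.*

*Proof.* Let $\mathcal G$ be the event of Lemma 4. Put $\bar A(\ell)=EA(1,\ell)$, which is also the mean of $A$ on any interval of $\ell$ blocks. Call $[s,t]$ *calm* if $|A(s,j)|\le120\varepsilon$ for all $s\le j\le t$.

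*Step 1.* On $\mathcal G$, if $[s,t]$ is calm then $M(s,t)\le246\varepsilon$. If only $[s,t-1]$ is calm, then $M(s,t)\le372\varepsilon\le h/10$.

We use induction on $t$, starting from Lemma 4(a). If $M(s,t-1)\le246\varepsilon$, splitting off block $t$ in Lemma 4(c) gives the second bound. Lemma 4(c) then applies at every split of $[s,t]$. If $[s,t]$ is calm, it gives

$$
|A(s',t)|\le|A(s,t)|+|A(s,s'-1)|+6\varepsilon\le246\varepsilon\qquad(s<s'\le t).
$$

*Step 2.* If $|\bar A(j)|\le30\varepsilon$ for all $j\le\ell$, then $[1,\ell]$ is calm with probability at least $1-3\varepsilon$.

We use induction on $\ell$, following the proof of Ottaviani's maximal inequality [10]. Let $t^*$ be the first $t$ with $|A(1,t)|>120\varepsilon$. For $t<\ell$, let $E_t$ be the event that $[t+1,\ell]$ is calm and $|A(t+1,\ell)|\le31\varepsilon$. Let $E_\ell$ be the sure event.

The event $E_t$ is independent of $\{t^*=t\}$. By induction and Lemma 5, its probability is at least $1-4\varepsilon\ge1/2$. On $\{t^*=t\}\cap E_t\cap\mathcal G$, Step 1 and Lemma 4(c) give $|A(1,\ell)|>83\varepsilon$. By Lemma 5,

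$$
\tfrac12\,\mathrm{pr}(t^*\le\ell)\le\varepsilon+\mathrm{pr}(\mathcal G^c),
$$

which proves the claim.

*Step 3.* If $|\bar A(j)|\le30\varepsilon$ for all $j<\ell$, then $|\bar A(j)-j\bar A(\ell)/\ell|\le27\varepsilon$ for all $j\le\ell$.

Let $i,j\ge1$ and $i+j\le\ell$. With probability at least $1-9\varepsilon-o(1)>0$, the event $\mathcal G$ holds, the intervals $[1,i]$ and $[i+1,i+j]$ are calm, and the three corresponding values of $A$ are within $\varepsilon$ of their means. Hence

$$
|\bar A(i+j)-\bar A(i)-\bar A(j)|\le9\varepsilon .
$$

The function $\phi(j)=\bar A(j)-j\bar A(\ell)/\ell$ obeys the same inequality, and $\phi(\ell)=0$. Let $\phi^*=\max|\phi|$ be attained at $j$. If $j\le\ell/2$, doubling $j$ gives $2\phi^*\le\phi^*+9\varepsilon$. If $\ell/2<j<\ell$, then $|\phi(\ell-j)|\ge\phi^*-9\varepsilon$, and doubling $\ell-j$ gives $\phi^*\le27\varepsilon$.

*Step 4.* Suppose that for every $R\in[h-60\varepsilon,h+60\varepsilon]$ there is a first $\ell\le n$ with $|\bar A(\ell)|>30\varepsilon$. Give $R$ the sign of $\bar A(\ell)$.

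If the sign is positive, Step 3 shows that $\bar A(j)\ge-27\varepsilon$ for all $j\le\ell$. Each $\bar A(j)$ is continuous in $R$ by dominated convergence, so all nearby rates also have positive sign. The same holds for the negative sign. But $\bar A(1)=h-R$, so the two endpoints have opposite signs. This contradicts the connectedness of the interval.

Thus some $R$ has $|\bar A(\ell)|\le30\varepsilon$ for all $\ell\le n$. Steps 1 and 2 complete the proof. □

Fix this $R$. Let $\mathcal D$ consist of all blocks and inner links, with their matrices. Let $\theta'$ be a draw from the posterior $\pi$ given the whole chain. Sums marked with a prime run over the $nb$ block coordinates. Define

$$
Q=(nb)^{-1}{\sum_i}'(\theta_i-\bar\theta_i)(\theta_i'-\bar\theta_i).
$$

**Lemma 7.** *There is a constant $C_1$, depending only on $(p,\mu)$, for which the following holds. Put $y_\pm=h/2\pm C_1\varepsilon$. Let $\mathcal Y$ be a grid of $O(b)$ points in $[y_-,y_+]$, with mesh at most $1/b$ and containing both endpoints. The matrices $G$ can be fixed so that (8) holds, and:*

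*(a) $(nb)^{-1}\sum_i'E\{\mathrm{pr}(\theta_i=0\mid\mathcal D)-T_{\mathrm{MG},i}\}^2\le C\varepsilon$.*

*(b) For each $y\in\mathcal Y$, with probability at least $1-C\varepsilon$, either $\theta'$ is near in every block or $Q\le C\varepsilon^{1/2}$. At $y_+$ the first alternative has probability at least $1-C\varepsilon$. At $y_-$ the second has probability at least $1-C\varepsilon$.*

*Proof.* First keep the matrices random. Let $\mathcal H=\mathcal G\cap\{M(1,n)\le246\varepsilon\}$. This event does not depend on $y$ and has probability at least $1-5\varepsilon$. On $\mathcal H$, Lemma 4(b) shows that for all $s\le t$,

$$
\pi_{s,t}(\theta^s,\theta^t),\quad \pi_{s,t}(\theta^s),\quad \pi_{s,t}(\theta^t)\quad\text{are all }e^{-b\{h+O(\varepsilon)\}}. \tag{12}
$$

By the Markov property of the chain,

$$
\pi_{1,n}(\theta^1)\ge\pi_{1,n}(\theta^j)\,\pi_{1,j}(\theta^1\mid\theta^j).
$$

So $\pi_{1,n}(\theta^j)\le e^{-b(h-C\varepsilon)}$ on $\mathcal H$, and the conditional entropy of $\theta^j$ given $\mathcal D$ is at least $b(h-C\varepsilon)$. By subadditivity of entropy, the sum over block $j$ of the conditional mutual informations $I(\theta_i;\mathcal D\mid X_i)$ is at most $C\varepsilon b$. Pinsker's inequality gives (a), averaged over the matrices.

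Now let $y\in[h/3,2h/3]$. The bounds below hold on $\mathcal H$, outside an event of exponentially small probability.

Let $\pi_j^{\rm L}$ be $\pi_{1,j}$ updated by link $0$, and let $\pi_j^{\rm R}$ be $\pi_{j,n}$ updated by link $n$. By (12) and Lemma 3(d), $\pi_{1,j}(w_0)\le e^{-b(y-3\varepsilon)}$. Therefore

$$
\pi_j^{\rm L}(\theta^j)\ge\frac{\pi_{1,j}(\theta^1,\theta^j)}{\pi_{1,j}(w_0)}\ge e^{-b(h-y+C\varepsilon)}, \tag{13}
$$

and the same bound holds for $\pi_j^{\rm R}(\theta^j)$.

We have $\pi\propto(\pi_j^{\rm L}\otimes\pi_{j+1}^{\rm R})w_j$, with normalizing constant at least $\pi_j^{\rm L}(\theta^j)\pi_{j+1}^{\rm R}(\theta^{j+1})$. Lemma 3(a,b) and (13) give

$$
\pi(\text{near at }j,\ \text{far at }j+1)\le\frac{e^{-(R-2\varepsilon)b}}{\pi_{j+1}^{\rm R}(\theta^{j+1})}\le e^{-b(y-C\varepsilon)} .
$$

The reverse case is symmetric. So, with posterior probability $1-o(1)$, $\theta'$ is near in every block or far in every block.

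Let $1<j<n$, and let $\mathcal A$ be a set of far values of block $j$ determined by $(\theta^j,X^j)$. Apply Lemma 3(b) to link $j$ and then to link $j-1$. By (12) and (13),

$$
\begin{aligned}
\pi(\theta'^j\in\mathcal A)&\le\frac{\pi_{j,j}(\mathcal A)\,e^{-2(R-\varepsilon)b}}{\pi_{j-1}^{\rm L}(\theta^{j-1})\,\pi_{j,j}(\theta^j)\,\pi_{j+1}^{\rm R}(\theta^{j+1})}\\
&\le\pi_{j,j}(\mathcal A)\,e^{b(h-2y+C_1\varepsilon)}
\end{aligned} \tag{14}
$$

for a large enough $C_1$. Also,

$$
\pi(\theta^1,\theta^n)=\frac{\pi_{1,n}(\theta^1,\theta^n)}{\pi_{1,n}(w_0)\,\pi_n^{\rm L}(w_n)} .
$$

By Lemma 3(a,c) and (12), after increasing $C_1$ if necessary,

$$
\pi(\text{near at }1\text{ and }n)\le e^{b(2y-h+C_1\varepsilon)}. \tag{15}
$$

At $y_+$, (14) excludes the far case. At $y_-$, (15) excludes the near case. For any $y\in[y_-,y_+]$, let $\mathcal A$ consist of the far values for which the sum of $(\theta_i-\bar\theta_i)(\theta_i'-\bar\theta_i)$ over block $j$ exceeds $(2C_1\varepsilon)^{1/2}b$. The measure $\pi_{j,j}$ is a product with means $\bar\theta_i$, so Hoeffding's inequality gives $\pi_{j,j}(\mathcal A)\le e^{-4C_1\varepsilon b}$. Then (14) is at most $e^{-C_1\varepsilon b}$. In the far case, therefore, $Q\le(2C_1\varepsilon)^{1/2}+2/n$, except with posterior probability $o(1)$.

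The union of the exceptional events over $\mathcal Y$ has probability at most $6\varepsilon$. By Markov's inequality, its conditional probability given the matrices is at most $18\varepsilon$ with probability at least $2/3$. Likewise, (a) holds given the matrices with probability at least $2/3$. Since (8) holds w.o.p., a suitable realization exists. □

*Proof of Theorem 2.* Take $b=\lfloor\min\{B/2,(\varepsilon m)^{1/2}\}\rfloor$ and $y=y_+$. A chain has at most $2b^2\le2\varepsilon m$ coordinates. Let $\Sigma$ be block diagonal, with as many copies of the chain as fit, followed by an identity matrix. By (8), it has the required bandwidth and spectrum. All but a fraction $C\varepsilon$ of the coordinates lie in blocks.

Since $E|\theta_i-\hat\theta_i|=\mathrm{pr}(\theta_i\ne\theta_i')$, Lemma 7(b) gives

$$
m^{-1}\sum_iE|\theta_i-\hat\theta_i|\le C\varepsilon .
$$

Lemma 1, with $T=T_{\mathrm{OR},J}$ and $T'=1-\theta_J$, now gives $\Pi_{\mathrm{OR}}\ge1-C\varepsilon$.

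Let $W\le\varepsilon nb$. For all but $2\varepsilon nb$ block coordinates of each chain, the window misses both end links. For these coordinates, $T_{W,i}-T_{\mathrm{MG},i}$ is the conditional expectation, given the window, of $\mathrm{pr}(\theta_i=0\mid\mathcal D)-T_{\mathrm{MG},i}$. Lemma 7(a) gives

$$
m^{-1}\sum_iE(T_{W,i}-T_{\mathrm{MG},i})^2\le C\varepsilon ,
$$

and Lemma 1 gives $\Pi_W\le\Pi_{\mathrm{MG}}+C\varepsilon^{1/2}$. Finally, $\varepsilon nb\ge c\min(B^2,m)$ for some $c>0$ that is independent of $B$ and $m$. Choosing $\varepsilon$ small completes the proof. □

*Proof of Theorem 4.* Take the largest $b$ for which one chain fits into $m$ coordinates, and pad it with the remaining $o(m)$ independent coordinates. Then $b\le(2m/\gamma)^{1/2}\le B/2$ if $c$ is small. Put

$$
v=E(\theta_1-\bar\theta_1)^2>0,\qquad q=E(Q\mid X)=(nb)^{-1}{\sum_i}'(\hat\theta_i-\bar\theta_i)^2 .
$$

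The Bayes risk $(nb)^{-1}\sum_i'E(\theta_i-\hat\theta_i)^2$ equals $v-Eq$. By Lemma 7(b), it is at most $C\varepsilon$ at $y_+$ and at least $v-C\varepsilon^{1/2}$ at $y_-$.

Moving to an adjacent grid point changes the variances of $2kK$ independent normal components by factors within $C_\varepsilon/b$ of one. The law of $(\theta,X)$ thus changes by $o(1)$ in total variation. The Bayes risk, being the minimum of a bounded loss, also changes by $o(1)$. We can therefore choose $y\in\mathcal Y$ with $Eq=v/2+o(1)$.

Given $X$, the vectors $\theta$ and $\theta'$ are independent and identically distributed. Hence

$$
\mathrm{var}(nbQ\mid X)\le\|\Gamma\|_F^2+2nb\|\Gamma\|_F ,
$$

and Lemma 2 shows that $Q-q\to0$ in probability.

The block coordinates are independent, so $(nb)^{-1}\sum_i'(\theta_i-\bar\theta_i)^2\to v$ in $L^1$. If $\theta'$ is near in every block, $Q$ is within $\rho$ of this average. By Lemma 7(b), with probability at least $1-C\varepsilon$, either $|q-v|\le3\varepsilon$ or $q\le C\varepsilon^{1/2}$.

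Let $\mathcal E=\{q>v/2\}$. Then

$$
E(q;\mathcal E^c)\le C\varepsilon^{1/2},\qquad E(|q-v|;\mathcal E)\le C\varepsilon .
$$

Together with $Eq=v/2+o(1)$, these give $\mathrm{pr}(\mathcal E)=1/2+O(\varepsilon^{1/2})$. Since $\mathcal E$ is determined by $X$,

$$
E\Big\{\frac1{nb}{\sum_i}'(\theta_i-\hat\theta_i)^2;\mathcal E\Big\}=E\Big\{\frac1{nb}{\sum_i}'(\theta_i-\bar\theta_i)^2-q;\mathcal E\Big\}\le C\varepsilon .
$$

The coordinates outside the blocks form a fraction at most $C\varepsilon$. By the Cauchy–Schwarz inequality, $m^{-1}\sum_iE|T_{\mathrm{OR},i}-T_i^*|\le C\varepsilon^{1/4}$. □

*Proof of Corollary 1.* Use the matrices of Theorem 4. Their bandwidth is $o(m)$, so the empirical law of $(\theta_i,T_{\mathrm{MG},i})$ converges in probability to the law of $(\theta_1,T_{\mathrm{MG},1})$. In the limits below, first $m\to\infty$ and then $\varepsilon_0\to0$.

By (4) and Lemma 1, $\limsup\Pi(\delta^{\mathrm{RA}})\le(1+\Pi_{\mathrm{MG}})/2$. Also $\liminf\Pi_{\mathrm{OR}}\ge\Psi(T^\circ)/p$, where the law of $T^\circ$ is the equal mixture of the laws of $1-\theta_1$ and $T_{\mathrm{MG},1}$.

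For $T^\circ$, rejecting the atom at zero and using the optimal marginal threshold on the continuous part gives power $(1+\Pi_{\mathrm{MG}})/2$. It leaves slack $\alpha p/2$ in the constraint. The marginal threshold is below one, and $T_{\mathrm{MG},1}$ has a positive density on $(0,1)$. Raising the threshold slightly therefore shows that $\Psi(T^\circ)/p>(1+\Pi_{\mathrm{MG}})/2$.

Next, put $r_t=\mathrm{pr}(T_{\mathrm{MG},1}<t)$ and $v_t=\mathrm{pr}(T_{\mathrm{MG},1}<t,\theta_1=0)>0$. The limiting laws have no atom at $t$. The proportions of rejections and false rejections made by $\delta^t$ therefore tend to $(p,0)$ on $\mathcal E$, and to $(r_t,v_t)$ on its complement. Hence

$$
\mathrm{FDR}(\delta^t)\to\frac{v_t}{2r_t},\qquad\mathrm{mFDR}(\delta^t)\to\frac{v_t}{p+r_t}.
$$

These limits differ because $r_t\ne p$. Fixing a sufficiently small $\varepsilon_0$ fixes $\kappa$ and proves both claims. □
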